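\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Bang--bang trajectories with multiple switching times:\\
a short proof of strong local optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

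\begin{document}
\maketitle

\begin{abstract}
Poggiolini and Spadini proved that a regular bang-bang extremal of a
control-affine Mayer problem, with one double switching time and finitely many
simple ones, is a strict strong local minimizer if the strong bang-bang Legendre
conditions hold and the problem in the switching times has a positive definite
second variation. We give a short elementary proof of this theorem, including
the abnormal case. The main step shows that, near the extremal, a penalized cost
does not increase when a control is replaced by a bang-bang control with the
same mean values around the switches. The proof also gives quadratic growth in
$L^1$ and allows any finite number of double switching times. It allows higher
multiplicities too, if the Legendre condition is imposed on the whole face of
the control cube spanned by the switching components.
\end{abstract}

\section{Introduction}

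Given a final time $T>0$ and a smooth manifold $M$, we study the control-affine
Mayer problem
\begin{subequations}\label{eq:pb}
\begin{align}
 \text{minimize }\ & C(\xi,u):=c_0(\xi(0))+c_f(\xi(T)) \\
 \text{subject to }\ & \dot\xi(t)=f_0(\xi(t))+\sum_{s=1}^m u_s(t)f_s(\xi(t)),
   \label{eq:dyn}\\
 & \xi(0)\in N_0,\qquad \xi(T)\in N_f,\\
 & u\in\cU:=L^\infty([0,T],[-1,1]^m).
\end{align}
\end{subequations}
The sets $N_0$, $N_f$ are smooth submanifolds of $M$. The vector fields
$f_0,\dots,f_m$ and the costs $c_0\colon N_0\to\R$, $c_f\colon N_f\to\R$ are of
class $C^2$.

An admissible pair $(\wh\xi,\wh u)$ is a \emph{strict strong local minimizer} if
every other admissible pair $(\xi,u)$ with $\xi$ uniformly close to $\wh\xi$ has
a larger cost. Nothing is required of $u-\wh u$. We are interested in the case
where $\wh u$ is \emph{bang-bang}: each component takes the values $\pm1$ and
jumps finitely many times. The \emph{multiplicity} of a switching time is the
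number of components that jump there. The time is \emph{simple} or
\emph{double} when this number is one or two.

For simple switching times, Agrachev, Stefani and Zezza \cite{ASZ} obtained
strong local optimality from regularity conditions and from the positivity of
the second variation of a finite dimensional problem, in which the initial point
and the switching times are the unknowns. A different theory, which gives
quadratic conditions on a critical cone, is developed in \cite{MiO,OM}.
Sarychev \cite{Sar} admitted multiple switches in the minimum time problem; he
proved $L^1$-local optimality under an additional condition on the brackets of
the switching fields. The theorem that concerns us is due to Poggiolini and
Spadini \cite{PS10,PS11}. It extends the result of \cite{ASZ} to extremals with
one double switching time, without any commutativity condition. Related results
are in \cite{PS08,FPS,PS16,Pog17}.

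The proof in \cite{PS10} is Hamiltonian. One constructs the flow of the
maximized Hamiltonian, linearizes it piece by piece, and decomposes the second
variation accordingly. One then proves that the projected flow is invertible,
using degree theory in the generic case and Clarke's inverse function theorem in
the others. The same method is used for minimum time in \cite{PS16}. The recent
sufficient condition of Agrachev and Motta \cite{AM} for piecewise regular
extremals also rests on inverting the projection of a nonsmooth field of
extremals.

Here we compare controls directly. After the final constraint has been
penalized, a competitor $u$ is modified twice. First, each component is reset to
its reference value outside small windows around its own switching times. Then,
in each window, it is replaced by the step function with the same integral. The
first change does not increase the cost, because the switching functions keep
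their signs outside the windows. The second does not increase it either, because
the switching functions are monotone inside the windows. The resulting control
belongs to the finite dimensional problem, where Taylor's formula applies. A
double switch needs no separate treatment: its Legendre condition says precisely
that each of the two switching functions is strictly monotone \emph{whatever the
other component does}.

We use only the dependence of solutions of differential equations on their data,
weak$^*$ compactness and elementary calculus. The second variation is never
computed, and no map is inverted. The resulting Theorem~\ref{thm:main} contains
that of \cite{PS10}. It adds a quadratic growth estimate and covers any finite
number of double switching times, an extension anticipated in the introduction
of \cite{PS10}. Higher multiplicities are covered under
Assumption~\ref{ass:leg} below. Unlike the Hamiltonian proof, ours does not
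produce a field of extremals.

Several ingredients are known. The finite dimensional problem, and the use of a
quadratic penalty in the manner of Hestenes \cite{Hes}, come from
\cite{ASZ,PS10}. The persistence of transversal zeros of the switching functions
underlies the stability results of \cite{FPS,Pog17}. The estimate in a window is
a quantitative form of the bathtub principle \cite[Theorem 1.14]{LL}. Mazari and
Ruiz-Balet \cite{MR} and Mazari \cite{Maz} used such estimates in the control of
partial differential equations, to pass from deformations of an optimal set to
arbitrary competitors. For quadratic growth in $L^1$ in other bang-bang
problems, see \cite{Fel,CW}. Our contribution is the comparison inequality of
Proposition~\ref{prop:rearr} and its use in place of the field of extremals.

Section~\ref{sec:result} states the assumptions and the theorem, and matches
them with those of \cite{PS10}. Section~\ref{sec:near} collects two standard
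facts on neighboring trajectories. Section~\ref{sec:rearr} proves the comparison
inequality. Section~\ref{sec:second} deals with the finite dimensional problem
and completes the proof.

\section{The result}\label{sec:result}

\subsection{Notation and regularity}

We fix a Riemannian distance $\dist$ on $M$ and put
$\norm{u}:=\sum_s\int_0^T|u_s|\,\ud t$. For $\omega\in\R^m$ let
$X_\omega:=f_0+\sum_s\omega_sf_s$. The Lie bracket is $[f,g]=Dg\,f-Df\,g$. If
$\ell\in T_x^*M$ and $f$ is a vector field, $\scal{\ell}{f}$ stands for
$\scal{\ell}{f(x)}$.

A \emph{lift} of a solution $(\xi,u)$ of \eqref{eq:dyn} is an absolutely
continuous curve $\lambda(t)\in T^*_{\xi(t)}M$ that solves the adjoint equation,
which in coordinates is $\dot\lambda=-\lambda\,DX_{u(t)}(\xi)$. Its
\emph{switching functions} $\sigma_s(t):=\scal{\lambda(t)}{f_s}$ are Lipschitz
continuous, and the product rule gives
\begin{equation}\label{eq:sigmadot}
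 \dot\sigma_s(t)=\scal{\lambda(t)}{[X_{u(t)},f_s]}\qquad\text{for a.e. }t .
\end{equation}

Let $(\wh\xi,\wh u)$ be an admissible bang-bang pair, with end points $\wh x_0$
and $\wh x_f$, that satisfies the Pontryagin Maximum Principle. Thus there are
$p_0\in\{0,1\}$ and a lift $\wh\lambda$, not both zero, such that
\begin{equation}\label{eq:transv}
 \wh\lambda(0)|_{T_{\wh x_0}N_0}=p_0\,\ud c_0(\wh x_0),\qquad
 \wh\lambda(T)|_{T_{\wh x_f}N_f}=-p_0\,\ud c_f(\wh x_f),
\end{equation}
and the switching functions $\wh\sigma_s$ of $\wh\lambda$ satisfy
$\wh u_s\wh\sigma_s\ge0$. The extremal is \emph{abnormal} if $p_0=0$.

We number the jumps of the components of $\wh u$ by $i=1,\dots,r$. At the $i$-th
\emph{switch}, the component $\wh u_{s_i}$ passes from $-e_i$ to
$e_i\in\{-1,1\}$ at time $\hat t_i\in(0,T)$. A double switching time therefore
appears twice in the list $\hat t_1,\dots,\hat t_r$. By continuity,
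$\wh\sigma_{s_i}(\hat t_i)=0$.

\begin{assumption}[Regularity]\label{ass:reg}
For each $s$, one has $\wh u_s(t)\wh\sigma_s(t)>0$ at every $t\in[0,T]$ that is
not a switching time of $\wh u_s$.
\end{assumption}

To the $i$-th switch we attach the following face of the control cube:
\[
 U_i:=\{\omega\in[-1,1]^m:\ \omega_s=\wh u_s(\hat t_i)
 \text{ whenever $\wh u_s$ does not switch at }\hat t_i\}.
\]

\begin{assumption}[Strong bang-bang Legendre condition]\label{ass:leg}
For $i=1,\dots,r$,
\begin{equation}\label{eq:leg}
 e_i\scal{\wh\lambda(\hat t_i)}{[X_\omega,f_{s_i}]}>0
 \qquad\text{for all }\omega\in U_i .
\end{equation}
\end{assumption}

\begin{proposition}\label{prop:leg}
If $\hat t_i$ is simple or double, then \eqref{eq:leg} is equivalent to
\begin{equation}\label{eq:leg2}
 e_i\,\dot{\wh\sigma}_{s_i}(\hat t_i-)>0\quad\text{and}\quad
 e_i\,\dot{\wh\sigma}_{s_i}(\hat t_i+)>0 .
\end{equation}
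\end{proposition}

\begin{proof}
The left-hand side of \eqref{eq:leg} is affine in $\omega$. It does not depend
on $\omega_{s_i}$, because $[f_{s_i},f_{s_i}]=0$. On $U_i$ it therefore depends
at most on one coordinate, that of the other switching component, and its
extreme values are attained at $\omega=\wh u(\hat t_i\pm)$. By
\eqref{eq:sigmadot} these values are the two numbers in \eqref{eq:leg2}.
\end{proof}

The inequalities \eqref{eq:leg2} are the strong bang-bang Legendre conditions of
\cite[Section 2.1]{PS10} for simple and for double switching times. They are
written there in terms of differences of Hamiltonians, which along $\wh\lambda$
equal $2e_i\wh\sigma_{s_i}$. A bracket form equivalent to \eqref{eq:leg}, for a
double switch and $m=2$, appears in \cite[Section 3]{Pog17}. For multiplicity
three or more, \eqref{eq:leg} asks for more than \eqref{eq:leg2}, and we do not
claim that it is necessary.

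\subsection{The finite dimensional sub-problem}

Let $S(x,u)$ be the final point of the solution of \eqref{eq:dyn} with control
$u$ and initial point $x$. For small $\theta\in\R^r$, let $u^\theta$ be the
control obtained from $\wh u$ by moving the $i$-th switch to
$t_i:=\hat t_i+\theta_i$, for each $i$. Fix a $C^2$ function $\beta$ near
$\wh x_f$ with
\[
 \beta|_{N_f}=p_0c_f,\qquad \ud\beta(\wh x_f)=-\wh\lambda(T).
\]
Such a function exists by \eqref{eq:transv}. The sub-problem is
\begin{equation}\tag{FP}
 \text{minimize }\ p_0c_0(x)+\beta(S(x,u^\theta))\quad
 \text{subject to }\ x\in N_0,\quad S(x,u^\theta)\in N_f .
\end{equation}
Using a chart of $N_0$ centered at $\wh x_0$, we regard $z=(x,\theta)$ as a
point near the origin of $Z:=\R^{\dim N_0}\times\R^r$.

Simultaneous switches can be split in different orders. An \emph{ordering} is a
permutation $\nu$ of $\{1,\dots,r\}$ with
$\hat t_{\nu(1)}\le\dots\le\hat t_{\nu(r)}$. The closed cones
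\[
 Z_\nu:=\{(x,\theta)\in Z:\ \theta_{\nu(j)}\le\theta_{\nu(j+1)}
 \text{ whenever }\hat t_{\nu(j)}=\hat t_{\nu(j+1)}\}
\]
cover $Z$. Given $\nu$, put $k_0:=X_{\wh u(0)}$ and
$k_j:=k_{j-1}+2e_{\nu(j)}f_{s_{\nu(j)}}$. For small $z\in Z_\nu$, the point
$S(x,u^\theta)$ equals
\[
 S_\nu(z):=\exp\big((T-t_{\nu(r)})k_r\big)\circ\dots\circ
 \exp\big((t_{\nu(2)}-t_{\nu(1)})k_1\big)\circ\exp\big(t_{\nu(1)}k_0\big)(x).
\]
This formula defines a $C^2$ map on a full neighborhood of $0\in Z$. Let $P_t$
be the differential at $\wh\xi(t)$ of the reference flow from time $t$ to time
$T$. The differential of $S_\nu$ at $0$ is
\[
 L(\delta x,\theta)=P_0\,\delta x
 -2\sum_{i=1}^re_i\theta_i\,P_{\hat t_i}f_{s_i}(\wh\xi(\hat t_i)),
\]
whatever $\nu$ is. The adjoint equation gives
$\wh\lambda(T)\circ P_t=\wh\lambda(t)$. Hence, by \eqref{eq:transv} and
$\wh\sigma_{s_i}(\hat t_i)=0$, the origin is a critical point of
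\[
 J_\nu(z):=p_0c_0(x)+\beta(S_\nu(z)).
\]
The \emph{second variation} of (FP) is given on $Z_\nu$ by the Hessian $J''_\nu$
of $J_\nu$ at $0$. The \emph{kernel of the first variation} is
$\cN:=\{z\in Z: Lz\in T_{\wh x_f}N_f\}$.

\begin{assumption}[Positivity of the second variation]\label{ass:pos}
For every ordering $\nu$, one has $J''_\nu[z]^2>0$ for all nonzero
$z\in\cN\cap Z_\nu$.
\end{assumption}

If one switching time is double and the others are simple, there are two
orderings, and the cones $Z_\nu$ are half-spaces. The forms $J''_\nu$ are then,
up to a factor $2$, the two forms of \cite[Section 5]{PS10}, and $\cN$ is the
space called $\cN_0$ there. The only difference is a linear change of variables:
that paper uses the increments of the lengths of the arcs in place of $\theta$.
Thus Assumption~\ref{ass:pos} is the second order hypothesis of \cite{PS10}. In
view of Proposition~\ref{prop:leg}, the main theorem of \cite{PS10} is a special
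case of the following one.

\begin{theorem}\label{thm:main}
Let $(\wh\xi,\wh u)$ be a bang-bang extremal of problem \eqref{eq:pb} that
satisfies Assumptions \ref{ass:reg}, \ref{ass:leg} and \ref{ass:pos}. Then there
is $c>0$ such that
\begin{equation}\label{eq:growth}
 p_0\big(C(\xi,u)-C(\wh\xi,\wh u)\big)\ge
 c\,\big(\dist(\xi(0),\wh x_0)^2+\norm{u-\wh u}^2\big)
\end{equation}
for all admissible pairs $(\xi,u)$ with $\xi$ in some neighborhood of $\wh\xi$
in $C([0,T],M)$. In particular, $(\wh\xi,\wh u)$ is a strict strong local
minimizer. If $p_0=0$, then $\wh\xi$ is isolated among admissible trajectories.
\end{theorem}

\section{Neighboring trajectories}\label{sec:near}

The first lemma lets us work with controls that are close to $\wh u$ in $L^1$.
It is an instance of the familiar fact that weak convergence to an extreme point
is strong \cite{Vis}.

\begin{lemma}\label{lem:L1}
Let Assumption~\ref{ass:reg} hold. If $(\xi_k,u^k)$ solve \eqref{eq:dyn}, with
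$u^k\in\cU$, and $\xi_k\to\wh\xi$ uniformly, then $\norm{u^k-\wh u}\to0$.
\end{lemma}

\begin{proof}
Since $\wh u_s=\pm1$, every $u\in\cU$ satisfies
\begin{equation}\label{eq:sign}
 \wh u_s-u_s=\wh u_s\,|\wh u_s-u_s| .
\end{equation}
Hence $\norm{u^k-\wh u}=\sum_s\int_0^T\wh u_s(\wh u_s-u^k_s)\,\ud t$, and it is
enough to prove that $u^k\to\wh u$ weakly$^*$. By compactness we may suppose
that $u^k$ converges weakly$^*$ to some $u\in\cU$, and we must show that
$u=\wh u$. As \eqref{eq:dyn} is affine in the control, we can pass to the limit
in its integral form, in local charts. This gives
$\dot{\wh\xi}=X_{u(t)}(\wh\xi)$ a.e. Therefore
\[
 0=\scal{\wh\lambda(t)}{X_{\wh u(t)}-X_{u(t)}}
 =\sum_s\wh u_s(t)\wh\sigma_s(t)\,|\wh u_s(t)-u_s(t)|\qquad\text{a.e.,}
\]
and Assumption~\ref{ass:reg} yields $u=\wh u$.
\end{proof}

Now let $B$ be any $C^2$ function near $\wh x_f$ such that
\begin{equation}\label{eq:B}
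 \ud B(\wh x_f)=-\wh\lambda(T).
\end{equation}
For $\rho>0$ put
$\cO_\rho:=\{(x,u)\in M\times\cU:\ \dist(x,\wh x_0)<\rho,\ \norm{u-\wh u}<\rho\}$.
Let $\lambda_{x,u}$ be the lift, with final value $-\ud B(S(x,u))$, of the
trajectory that starts at $x$ with control $u$.

\begin{lemma}\label{lem:mvt}
For small $\rho$, the lift $\lambda_{x,u}$ is defined on $[0,T]$ for all
$(x,u)\in\cO_\rho$, and it tends to $\wh\lambda$ uniformly as $\rho\to0$. If
$(x,v),(x,w)\in\cO_\rho$, then
\begin{equation}\label{eq:mvt}
 B(S(x,v))-B(S(x,w))=\sum_{s=1}^m\int_0^T\sigma_s\,(w_s-v_s)\,\ud t ,
\end{equation}
where the $\sigma_s$ are the switching functions of $\lambda_{x,\bar u}$, for
some convex combination $\bar u$ of $v$ and $w$.
\end{lemma}

\begin{proof}
The state and adjoint equations are affine in $u$, with $C^1$ vector fields on
$M$ and on $T^*M$. In a chart, Gronwall's inequality bounds the distance between
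two solutions by a constant times the sum of their distance at one instant and
of the $L^1$ distance of the controls. Cover the reference curves by finitely
many charts. Applying this bound forward to the state, and then backward to the
lift, proves the first assertion.

Next, $\cO_\rho$ is convex in $u$, so the trajectory $\xi$ that starts at $x$
with control $\bar u=w+\mu(v-w)$ is defined for $\mu\in[0,1]$. Its derivative
$y$ with respect to $\mu$ solves the variational equation
\[
 \dot y=DX_{\bar u(t)}(\xi)\,y+\sum_s(v_s-w_s)f_s(\xi),\qquad y(0)=0 .
\]
Thus $\frac{\ud}{\ud t}\scal{\lambda_{x,\bar u}}{y}=\sum_s\sigma_s(v_s-w_s)$, and
\[
 \frac{\ud}{\ud\mu}B(S(x,\bar u))=-\scal{\lambda_{x,\bar u}(T)}{y(T)}
 =\sum_s\int_0^T\sigma_s(w_s-v_s)\,\ud t .
\]
The mean value theorem gives \eqref{eq:mvt}.
\end{proof}

\section{The rearranged control}\label{sec:rearr}

The next proposition is the main step. It does not use
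Assumption~\ref{ass:pos}.

\begin{proposition}\label{prop:rearr}
Let Assumptions \ref{ass:reg} and \ref{ass:leg} hold, and let $B$ satisfy
\eqref{eq:B}. There are $\rho,c_1>0$ with the following property. For every
$(x,u)\in\cO_\rho$ there is $\theta\in\R^r$ such that
\begin{gather}
 \norm{u^\theta-\wh u}=2\sum_i|\theta_i|\le\norm{u-\wh u},\label{eq:theta}\\
 B(S(x,u))\ge B(S(x,u^\theta))+c_1\norm{u-u^\theta}^2 .\label{eq:compare}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: the windows.} Put
\[
 W_i:=(\hat t_i-\eta,\hat t_i+\eta),\qquad
 E_s:=[0,T]\setminus\bigcup_{i:\,s_i=s}W_i ,
\]
where $2\eta>0$ is smaller than the distance between any two distinct points of
the set $\{0,\hat t_1,\dots,\hat t_r,T\}$. Two windows then either coincide or
are disjoint. By Assumption~\ref{ass:leg}, we can fix $\eta$ so small that
$e_i\scal{\wh\lambda(t)}{[X_\omega,f_{s_i}]}>0$ on the compact set
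$\overline W_i\times U_i$, for each $i$. By Assumption~\ref{ass:reg},
$\wh u_s\wh\sigma_s$ is continuous and positive on the compact set $E_s$.
Lemma~\ref{lem:mvt} now gives $\kappa>0$ and $\rho\in(0,1)$ such that, for all
$(x,\bar u)\in\cO_\rho$ and all $s$ and $i$,
\begin{align}
 \wh u_s(t)\scal{\lambda_{x,\bar u}(t)}{f_s}&\ge\kappa
   &&\text{for }t\in E_s,\label{eq:out}\\
 e_i\scal{\lambda_{x,\bar u}(t)}{[X_\omega,f_{s_i}]}&\ge\kappa
   &&\text{for }t\in W_i,\ \omega\in U_i.\label{eq:in}
\end{align}

Given $(x,u)\in\cO_\rho$, define
\[
 v_s:=\begin{cases}\wh u_s&\text{on }E_s,\\ u_s&\text{elsewhere,}\end{cases}
 \qquad
 \theta_i:=-\frac{e_i}{2}\int_{W_i}u_{s_i}\,\ud t,\qquad w:=u^\theta .
\]
We have $|\theta_i|\le\eta$, so $w_s=\wh u_s$ a.e.\ on $E_s$. On $W_i$ we have
$w_{s_i}=e_i\sgn(t-t_i)$, where $t_i=\hat t_i+\theta_i$, and hence
\begin{equation}\label{eq:mass}
 \int_{W_i}w_{s_i}\,\ud t=-2e_i\theta_i=\int_{W_i}v_{s_i}\,\ud t .
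\end{equation}
Since $\int_{W_i}\wh u_{s_i}\,\ud t=0$, we also have
$2|\theta_i|\le\int_{W_i}|u_{s_i}-\wh u_{s_i}|\,\ud t$, which gives
\eqref{eq:theta}. In particular, both $(x,v)$ and $(x,w)$ are in $\cO_\rho$.

\smallskip
\emph{Step 2: from $u$ to $v$.} Put $a_0:=\norm{u-v}<1$. By \eqref{eq:mvt},
\eqref{eq:sign} and \eqref{eq:out},
\begin{equation}\label{eq:step2}
 B(S(x,u))-B(S(x,v))=\sum_s\int_{E_s}\wh u_s\sigma_s\,|\wh u_s-u_s|\,\ud t
 \ge\kappa a_0\ge\kappa a_0^2 .
\end{equation}

\emph{Step 3: from $v$ to $w$.} Put $d_i:=w_{s_i}-v_{s_i}$ on $W_i$, and
$a_i:=\int_{W_i}|d_i|\,\ud t$. By \eqref{eq:mvt},
\[
 B(S(x,v))-B(S(x,w))=\sum_i\int_{W_i}\sigma_{s_i}d_i\,\ud t ,
\]
where the switching functions now belong to a convex combination $\bar u$ of $v$
and $w$. If $\wh u_s$ does not switch at $\hat t_i$, then $W_i\subset E_s$, so
$v_s=w_s=\wh u_s(\hat t_i)$ a.e.\ on $W_i$. Thus $\bar u(t)\in U_i$ a.e.\ on
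$W_i$, and \eqref{eq:sigmadot} and \eqref{eq:in} give
\[
 e_i\dot\sigma_{s_i}\ge\kappa\qquad\text{a.e. on }W_i .
\]
By \eqref{eq:mass}, $d_i$ has mean zero. Moreover $d_i=e_i\sgn(t-t_i)|d_i|$,
because $|v_{s_i}|\le1$. Therefore
\[
 \int_{W_i}\sigma_{s_i}d_i\,\ud t
 =\int_{W_i}\big(\sigma_{s_i}(t)-\sigma_{s_i}(t_i)\big)d_i(t)\,\ud t
 \ge\kappa\int_{W_i}|t-t_i|\,|d_i(t)|\,\ud t\ge\frac{\kappa}{16}a_i^2 .
\]
The last inequality holds because $|d_i|\le2$, so that at least half of the mass
$a_i$ of $|d_i|$ lies where $|t-t_i|\ge a_i/8$.

Sum over $i$ and add \eqref{eq:step2}. Since $\norm{u-w}=a_0+a_1+\dots+a_r$, the
Cauchy--Schwarz inequality gives \eqref{eq:compare} with
$c_1=\kappa/(16(r+1))$.
\end{proof}

\section{The second variation}\label{sec:second}

Rearranging a control may move the final point off $N_f$. We therefore replace
the final constraint with a penalty, by the classical argument of \cite{Hes}.

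\begin{lemma}\label{lem:pen}
Let Assumption~\ref{ass:pos} hold. There are $c_2>0$ and a $C^2$ function $B$
near $\wh x_f$, satisfying \eqref{eq:B} and $B|_{N_f}=p_0c_f$, such that
\begin{equation}\label{eq:pen}
 p_0c_0(x)+B(S(x,u^\theta))\ge p_0C(\wh\xi,\wh u)
 +c_2\big(\dist(x,\wh x_0)^2+\norm{u^\theta-\wh u}^2\big)
\end{equation}
for all $x\in N_0$ near $\wh x_0$ and all small $\theta$.
\end{lemma}

\begin{proof}
Near $\wh x_f$ write $N_f=\phi^{-1}(0)$, where $\phi$ is a smooth map into a
Euclidean space and $\ker\ud\phi(\wh x_f)=T_{\wh x_f}N_f$. For $K>0$, the
function $B:=\beta+K|\phi|^2$ satisfies \eqref{eq:B} and $B|_{N_f}=p_0c_f$. For
each ordering $\nu$, the $C^2$ function $z\mapsto p_0c_0(x)+B(S_\nu(z))$ has a
critical point at $0$, with value $p_0C(\wh\xi,\wh u)$ and Hessian
\[
 Q_\nu(z)=J''_\nu[z]^2+2K\,|\ud\phi(\wh x_f)Lz|^2 .
\]
By Assumption~\ref{ass:pos}, $\ud\phi(\wh x_f)Lz$ does not vanish on the compact
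set $\{z\in Z_\nu:|z|=1,\ J''_\nu[z]^2\le0\}$. So for large $K$ each of the
finitely many forms $Q_\nu$ has a positive minimum on $\{z\in Z_\nu:|z|=1\}$.
Taylor's formula on each cone $Z_\nu$ then shows that the left-hand side of
\eqref{eq:pen} exceeds $p_0C(\wh\xi,\wh u)$ by at least a positive constant
times $|z|^2$, for small $z$. This proves \eqref{eq:pen}, since
$\dist(x,\wh x_0)+\norm{u^\theta-\wh u}=O(|z|)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $B$ from Lemma~\ref{lem:pen}, and apply Proposition~\ref{prop:rearr} to
this $B$. In view of \eqref{eq:theta}, we can decrease $\rho$ so that
\eqref{eq:pen} holds for every $(x,\theta)$, with $x\in N_0$, that the
proposition produces. By Lemma~\ref{lem:L1}, there is a neighborhood of $\wh\xi$
in $C([0,T],M)$ such that every admissible pair $(\xi,u)$ with $\xi$ in it has
$(x,u)\in\cO_\rho$, where $x:=\xi(0)$. For such a pair $S(x,u)=\xi(T)\in N_f$,
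so \eqref{eq:compare} and \eqref{eq:pen} give
\begin{align*}
 p_0C(\xi,u)&=p_0c_0(x)+B(S(x,u))\\
 &\ge p_0c_0(x)+B(S(x,u^\theta))+c_1\norm{u-u^\theta}^2\\
 &\ge p_0C(\wh\xi,\wh u)+c_2\dist(x,\wh x_0)^2
   +c_2\norm{u^\theta-\wh u}^2+c_1\norm{u-u^\theta}^2 .
\end{align*}
By the triangle inequality, \eqref{eq:growth} holds with
$c=\frac12\min\{c_1,c_2\}$.

The right-hand side of \eqref{eq:growth} vanishes only if $\xi(0)=\wh x_0$ and
$u=\wh u$, that is, only if $(\xi,u)=(\wh\xi,\wh u)$. For $p_0=1$ this proves
strict strong local optimality. For $p_0=0$ the left-hand side is zero, so
$(\wh\xi,\wh u)$ is the only admissible pair in the neighborhood. It is then
isolated, and in particular it is a strict strong local minimizer. \qed

\end{document}
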